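# The Polytope Method with an Approximation Oracle: Tight Regret Ratio Bounds for Any Fixed Number of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The polytope method of Soma and Yoshida (2017) selects $k$ solutions for $d$ submodular objectives. In each round, it runs an $\alpha$-approximation algorithm on the nonnegative facet normals of a growing polytope. For $d=2$, its published guarantee is a regret ratio of $1-\alpha+O(2^{-i})$ after $i$ rounds, which gives $1-\alpha+O(1/k)$. The case $d\ge3$ was left open.

We show that this guarantee is false for every $\alpha<1$, and we determine the true rates. For fixed $d\ge2$ and $0<\alpha<1$, the worst regret ratio over instances and $\alpha$-approximation algorithms is $1-\alpha+\Theta(1/i)$. In terms of the output size, it is $1-\alpha+\Theta(1/\log k)$ for $d\le3$ and $1-\alpha+\Theta(1/\log\log k)$ for $d\ge4$. When $\alpha=1-1/e$, the lower bounds hold for the ordinary greedy algorithm on weighted coverage functions under a cardinality constraint. We also give lower bounds for the method with exact maximization.

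## Introduction

A user with several submodular objectives may not know in advance how to weigh them. One can then offer a short list of solutions that contains a good choice for every weighting. The *regret ratio* (Nanongkai et al. 2010) measures the largest relative loss incurred by choosing from the list.

Soma and Yoshida (2017) brought this measure to submodular maximization and proposed the *polytope method*. The method maintains the polytope spanned by the solutions found so far. In each round, it treats the facet normals as weightings and solves the resulting single-objective problems. These problems are NP-hard, so it uses an $\alpha$-approximation algorithm, which we call the *oracle*.

For two objectives and an exact oracle, they proved that $k$ solutions have regret ratio $O(1/k)$. Their Theorem 10 carries the analysis over to approximate oracles, asserting a regret ratio of at most $1-\alpha+\sqrt2\cdot2^{-i}$ after $i$ rounds. They asked for a guarantee with more than two objectives. Later work designed different algorithms for that setting, but to our knowledge the question about the polytope method has not been answered.

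### Our contributions

We determine the best possible guarantee for the polytope method with an approximate oracle. For fixed $d$ and $0<\alpha<1$, the worst-case amount by which its regret ratio exceeds $1-\alpha$ is as follows.

| Objectives | After $i$ rounds | With $k$ solutions |
|---|---|---|
| $d=2,3$ | $\Theta(1/i)$ | $\Theta(1/\log k)$ |
| $d\ge4$ | $\Theta(1/i)$ | $\Theta(1/\log\log k)$ |

For $d\ge3$, we take the method to query every facet with a nonnegative normal. The Preliminaries explain why this reading is needed.

The lower bounds refute Theorem 10 of Soma and Yoshida (2017). They do not require an artificial oracle: for $\alpha=1-1/e$, they hold for the greedy algorithm on weighted coverage functions, under any tie-breaking.

The upper bounds follow from the explicit estimate $1-\alpha+2d\ln(2d)/i$, which holds for every $d\ge2$ and every constraint.

Our construction also applies to exact oracles. There, the worst-case regret ratio is $\Omega(1/k)$ for $d=2$, so the original exact analysis is tight. It is $\Omega(k^{-0.64})$ for $d=3$ and $\Omega((\log k)^{-1.45})$ for $d\ge4$. We do not claim that the last two bounds are tight.

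All our lower bounds concern this method rather than the underlying problem, and the hard instance depends on $i$ or $k$.

### Related Work

For fixed $d$, Feng and Qian (2021) obtained regret ratio $1-\alpha+O(k^{-1/(d-1)})$ by sampling weight vectors. Wang, Zheng, and Meng (2023) improved this to $1-\alpha+O(k^{-2/(d-1)})$ using nets and hitting sets. Thus, polynomially many solutions in $1/\epsilon$ suffice for regret ratio $1-\alpha+\epsilon$. By our results, when $\alpha<1$, the polytope method needs exponentially many for $d\le3$ and doubly exponentially many for $d\ge4$.

In the plane, the method is a breadth-first version of the Chord algorithm. Rote (1992) proved error $O(1/k^2)$ when the oracle is exact and refinement is directed to the pieces with large error. Lammel and Küfer (2023) study such rules in higher dimension. Daskalakis, Diakonikolas, and Yannakakis (2010) determined the competitive ratio of the Chord algorithm given an exact oracle or an approximation scheme. Helfrich, Ruzika, and Thielen (2023) allow a constant-factor oracle, but round the queried normals to a grid.

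We borrow several ideas:

- The lower bound of Daskalakis, Diakonikolas, and Yannakakis also uses a long one-sided chain of refinements.
- Placing polytopes in parallel hyperplanes to produce the faces of their Minkowski sum is the Cayley trick (Huber, Rambau, and Santos 2000).
- Summing pyramids over facets is standard in the theory of mixed volumes (Schneider 2014).
- Our coverage functions adapt the usual tight example for the greedy algorithm.

## Preliminaries

We write $[r]=\{1,\dots,r\}$, and $\mathbf 1$ for the all-ones vector. Let $d\ge2$, let $f_1,\dots,f_d:2^E\to\mathbb R_+$ be submodular, and let $\mathcal C\subseteq2^E$ be the family of feasible sets. We assume that each $f_j$ is positive on some feasible set.

The *value* of $X$ is $\boldsymbol f(X)=(f_1(X),\dots,f_d(X))$. A *preference* is a point $a$ of the simplex $\Delta=\{a\in\mathbb R^d_+:a\cdot\mathbf 1=1\}$, and $f_a(X)=a\cdot\boldsymbol f(X)$. We call the unit vectors $e_1,\dots,e_d$ the *corners* of $\Delta$.

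### Regret-minimizing family

The regret ratio of $\mathcal S\subseteq\mathcal C$ is
$$
\mathrm{rr}(\mathcal S)=\max_{a\in\Delta}\left(1-\frac{\max_{X\in\mathcal S}f_a(X)}{\max_{X\in\mathcal C}f_a(X)}\right).
$$

**Definition 1.** For $0<\alpha\le1$, an *$\alpha$-oracle* is a map $\mathcal A:\Delta\to\mathcal C$ with $f_a(\mathcal A(a))\ge\alpha\max_{X\in\mathcal C}f_a(X)$ for all $a\in\Delta$. It is *exact* if $\alpha=1$.

For monotone objectives and the constraint $|X|\le r$, the *greedy algorithm* adds an element of largest marginal gain $r$ times. It is a $(1-1/e)$-oracle (Nemhauser, Wolsey, and Fisher 1978).

### Geometric Interpretation

For a compact set $Y$, let $h_Y(a)=\max_{y\in Y}a\cdot y$. Define
$$
P(\mathcal S)=\big(\mathrm{conv}\,\boldsymbol f(\mathcal S)-\mathbb R_+^d\big)\cap\mathbb R^d_+ .
$$
For $a\in\Delta$, we have $h_{P(\mathcal S)}(a)=\max_{X\in\mathcal S}f_a(X)$. Hence $\beta P(\mathcal C)\subseteq P(\mathcal S)$ implies $\mathrm{rr}(\mathcal S)\le1-\beta$.

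Every facet of $P(\mathcal S)$ either lies in a coordinate hyperplane or has a nonnegative outer normal. We call the latter *frontier facets*.

Soma and Yoshida describe the method in terms of faces consisting of Pareto optimal points. For $d=2$, our convention only adds edges with normal $e_1$ or $e_2$, and these normals are queried at initialization anyway. For $d\ge3$, weakly Pareto optimal facets must be included. For example, if the initial values are $(1,1,0)$ and $(0,0,1)$, then no facet consists of Pareto optimal points.

We identify a vector $y$ with the affine function $a\mapsto a\cdot y$ on $\Delta$. Every affine function on $\Delta$ has this form. For finite $Y$, the *cell* of $y\in Y$ is $\{a\in\Delta:a\cdot y=h_Y(a)\}$. Let $V(Y)$ be the set of all vertices of cells. It contains the corners, and it is unchanged when $Y$ is translated or multiplied by a positive number.

**Lemma 2.** *Let $Y\subset\mathbb R^d$ be finite and nonempty.*

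1. *A point $a\in\Delta$ belongs to $V(Y)$ if and only if it is not in the relative interior of a nondegenerate segment of $\Delta$ on which $h_Y$ is affine.*
2. *If $Y=\boldsymbol f(\mathcal S)$ consists of positive vectors, then $V(Y)$ is the set of normals of the frontier facets of $P(\mathcal S)$, scaled to lie in $\Delta$.*

*Proof.* If $h_Y$ is affine on such a segment, every maximizer at $a$ is a maximizer along the whole segment. Then $a$ is a vertex of no cell. Conversely, a cell that contains $a$ as a non-vertex contains such a segment.

For the second claim, $V(Y)$ generates the rays of the normal fan of $\mathrm{conv}\,Y-\mathbb R^d_+$, and these rays are its facet normals. Each facet contains a point of $Y$, which is positive. Thus, intersecting with $\mathbb R^d_+$ preserves all these normals and adds only facets in coordinate hyperplanes. $\square$

## Algorithm

### Polytope method

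**Algorithm 1** Polytope method (Soma and Yoshida 2017)

> **Input:** Objectives $f_1,\dots,f_d$, an $\alpha$-oracle $\mathcal A$, and an integer $k\ge d$.
>
> 1. Set $\mathcal S\leftarrow\{\mathcal A(e_1),\dots,\mathcal A(e_d)\}$.
> 2. Repeat the following *round*: list the normals $a\in\Delta$ of the frontier facets of $P(\mathcal S)$, and then add each $\mathcal A(a)$ to $\mathcal S$, in any order.
> 3. Return $\mathcal S$ as soon as $|\mathcal S|=k$, or when a whole round adds nothing.

Let $\mathcal S_i$ denote the family after $i$ rounds when the stopping rule is ignored.

### Analysis for the approximate case

**Theorem 3.** *For every $d\ge2$, every $\alpha$-oracle, and every $i\ge1$,*
$$
\mathrm{rr}(\mathcal S_i)\le1-\alpha\Big(\frac{\alpha}{2d}\Big)^{2d/i}\le1-\alpha+\frac{2d\ln(2d)}{i}.
$$

For the proof, we weight volume by a density that concentrates around a target point as the rounds proceed. We show that the weight of the polytope never decreases.

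Let $K=P(\mathcal C)$, and fix a point $z$ in the interior of $\alpha K\subseteq K$. Define
$$
q(x)=1-\min\{\sigma\ge0:x-z\in\sigma(K-z)\}.
$$
This function is concave and piecewise linear, and it maps $K$ onto $[0,1]$. Since $1-q$ is positively homogeneous about $z$,
$$
(z-x)\cdot\nabla q(x)=1-q(x)\quad\text{almost everywhere.}\tag{1}
$$

**Lemma 4.** *Let $P\subseteq P'\subseteq K$ be $d$-dimensional polytopes. Suppose that $h_{P'}(\nu)\ge\nu\cdot z$ for the outer normal $\nu$ of every facet of $P$. Then, for every integer $p\ge1$,*
$$
(p+d)\int_{P'}q^p\ \ge\ p\int_Pq^{p-1}.
$$

*Proof.* For a facet $F$ of $P$, let $\nu_F$ be its unit outer normal. Put $\delta_F=h_{P'}(\nu_F)-h_P(\nu_F)\ge0$, and let $y_F$ maximize $\nu_F\cdot y$ over $P'$. When $\delta_F>0$, consider the open pyramid
$$
Q_F=\{(1-\lambda)u+\lambda y_F:\ u\in\mathrm{relint}\,F,\ 0<\lambda<1\}\subseteq P'\setminus P .
$$

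These pyramids are disjoint. To see this, let $\pi_F(x)=(\nu_F\cdot x-h_P(\nu_F))/\delta_F$. At the point $x=(1-\lambda)u+\lambda y_F$, we have $\pi_F(x)=\lambda$. For any other facet $G$ with $\delta_G>0$, we have $\pi_G(u)<0$ and $\pi_G(y_F)\le1$, so $\pi_G(x)<\lambda$. Hence $x$ determines $F$.

Concavity and $q(y_F)\ge0$ give $q((1-\lambda)u+\lambda y_F)\ge(1-\lambda)q(u)$. Therefore,
$$
\int_{Q_F}q^p\ \ge\ \delta_F\int_0^1(1-\lambda)^{p+d-1}\,\mathrm d\lambda\int_Fq^p=\frac{\delta_F}{p+d}\int_Fq^p .
$$
By hypothesis, $\delta_F\ge\nu_F\cdot(z-u)$ for every facet $F$ and every $u\in F$. We sum over the facets and apply the divergence theorem to the Lipschitz field $q(x)^p(z-x)$. Using (1), we obtain
$$
\begin{aligned}
(p+d)\Big(\int_{P'}q^p-\int_Pq^p\Big)
&\ge\sum_F\int_Fq(u)^p\,\nu_F\cdot(z-u)\,\mathrm du\\
&=\int_P\big(p\,q^{p-1}(1-q)-d\,q^p\big)\\
&=p\int_Pq^{p-1}-(p+d)\int_Pq^p .
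\end{aligned}
$$
This is the claimed inequality. $\square$

*Proof of Theorem 3.* Write $P_i=P(\mathcal S_i)$ and $M_j=\max_{X\in\mathcal C}f_j(X)$. The polytope $P_0$ contains $0$ and the points $\alpha M_je_j$, whereas $K\subseteq\prod_j[0,M_j]$. Thus, $\mathrm{vol}\,P_0\ge(\alpha/d)^d\,\mathrm{vol}\,K$.

Lemma 4 applies to each pair $P_{p-1}\subseteq P_p$. For a frontier normal $\nu$, the oracle ensures $h_{P_p}(\nu)\ge\alpha h_K(\nu)\ge\nu\cdot z$. For $\nu=-e_j$, we have $h_{P_p}(\nu)=0\ge\nu\cdot z$.

Set $\Pi(p)=\prod_{j=1}^d(1+p/j)$. Since $\Pi(p)/\Pi(p-1)=(p+d)/p$, induction gives
$$
\Pi(i)\int_{P_i}q^i\ge\mathrm{vol}\,P_0 .
$$
The set $\{q\ge1-\sigma\}$ has volume $\sigma^d\,\mathrm{vol}\,K$. Hence, for real $p\ge0$,
$$
\int_Kq^p=\mathrm{vol}\,K\cdot d\int_0^1(1-\sigma)^p\sigma^{d-1}\,\mathrm d\sigma=\frac{\mathrm{vol}\,K}{\Pi(p)} .
$$
Let $\mu=\max_{P_i}q$. As $q^i\le\mu^{i/2}q^{i/2}$ on $P_i$, these estimates yield
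$$
\Big(\frac\alpha d\Big)^d\le\mu^{i/2}\,\frac{\Pi(i)}{\Pi(i/2)}\le2^d\mu^{i/2}.
$$
So $\mu\ge\beta:=(\alpha/2d)^{2d/i}$.

A point of $P_i$ attaining $\mu$ has the form $\mu z+(1-\mu)y$ with $y\in K$. It dominates $\beta z$, and hence $\beta z\in P_i$. Since $z$ was an arbitrary interior point of $\alpha K$, we get $\alpha\beta K\subseteq P_i$. This proves the first inequality.

The second follows from $\beta\ge1-\frac{2d}{i}\ln\frac{2d}{\alpha}$, because $\alpha\ln(2d/\alpha)$ is increasing on $(0,1]$. $\square$

**Corollary 5.** *For fixed $d$, the output of Algorithm 1 has regret ratio at most $1-\alpha+O(1/\log k)$ if $d\le3$, and at most $1-\alpha+O(1/\log\log k)$ if $d\ge4$.*

*Proof.* The polytope $P(\mathcal S)$ is the convex hull of at most $2^d|\mathcal S|$ points, obtained from the values by setting coordinates to zero. It therefore has at most $(2^d|\mathcal S|)^d$ facets. If $d\le3$, it has $O(|\mathcal S|)$ facets by Euler's formula.

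Thus, the method completes $\Omega(\log\log k)$ rounds before reaching size $k$, and $\Omega(\log k)$ rounds if $d\le3$. If it stops because a round adds nothing, its output equals $\mathcal S_i$ for all large $i$. In either case, Theorem 3 gives the claim. $\square$

## Lower Bound

We now show that Theorem 3 and Corollary 5 have the right order for all fixed $d$ and $\alpha<1$. Let $\varphi=(1+\sqrt5)/2$, and define
$$
N_d(n)=\begin{cases}d^{\,n-1}&\text{if }d\in\{2,3\},\\ 2^{\varphi^{n-4}}&\text{if }d\ge4.\end{cases}
$$

**Theorem 6.** *Let $d\ge2$, $n\ge1$, and $0<\alpha<1$. There exist $d$ monotone submodular functions, a cardinality constraint, and an $\alpha$-oracle such that*
$$
|\mathcal S_n|\ge N_d(n)\qquad\text{and}\qquad\mathrm{rr}(\mathcal S_n)\ge1-\alpha+\frac{\min\{\alpha,1-\alpha\}}{512\,n}.
$$
*For $\alpha=1-1/e$, the functions can be taken to be weighted coverage functions and the oracle to be the greedy algorithm.*

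For $d=2$ and large $n$, this exceeds the published bound $1-\alpha+\sqrt2\cdot2^{-n}$. With the greedy algorithm, $n=15$ suffices.

The published proof reduces to the exact case by considering answers whose quality is exactly $\alpha$. Such an answer lies on a supporting line of $\alpha P(\mathcal C)$, but it need not belong to $\alpha P(\mathcal C)$. It can lie far along that line, and then it barely moves the polytope near the point that still has to be covered.

**Theorem 7.** *Let $d\ge2$ and $n\ge1$. There exist $d$ nonnegative modular functions such that, under the constraint $|X|\le1$ and with any exact oracle, $|\mathcal S_n|\ge N_d(n)$ and $\mathrm{rr}(\mathcal S_n)=\Omega(2^{-n})$.*

**Corollary 8.** *Fix $d\ge2$ and $\alpha$, and consider the worst regret ratio of Algorithm 1 over all instances and $\alpha$-oracles.*

1. *If $\alpha<1$, it is $1-\alpha+\Theta(1/\log k)$ for $d\le3$ and $1-\alpha+\Theta(1/\log\log k)$ for $d\ge4$.*
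2. *If $\alpha=1$, it is $\Omega(1/k)$ for $d=2$, $\Omega(k^{-\log_32})$ for $d=3$, and $\Omega((\log k)^{-\log_\varphi2})$ for $d\ge4$.*

*Proof.* Take the least $n$ with $N_d(n)\ge k$. On the instances of Theorems 6 and 7, the output is contained in $\mathcal S_n$, so its regret ratio is at least $\mathrm{rr}(\mathcal S_n)$. We have $n=\log_dk+O(1)$ for $d\le3$, and $n=\log_\varphi\log_2k+O(1)$ otherwise. The upper bounds are Corollary 5. $\square$

### Construction

Both theorems use one construction with two parts. For preferences with $a(1)<1/2$, the method finds one solution per round, and the regret decreases slowly. For preferences with $a(1)>1/2$, it finds a rapidly growing number of solutions, which use up its budget.

We begin with the second part. Let $\Delta'$ be the probability simplex in $\mathbb R^{d-1}$, which is a single point when $d=2$. For finite $G\subset\mathbb R^{d-1}$, define $V(G)\subseteq\Delta'$ as before. Recall that $h_{G+G'}=h_G+h_{G'}$, where $G+G'$ is the Minkowski sum.

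For $i\ge1$, let $T_i$ be the set of multiples of $2^{1-i}$ in $[0,1]$. The *parents* of $t\in T_{i+1}\setminus T_i$ are its neighbors $t^\pm=t\pm2^{-i}$ in $T_i$.

**Lemma 9.** *There are finite nonempty sets $G_t\subset\mathbb R^{d-1}$, for $t\in\bigcup_iT_i$, such that $G_0=G_1=\{0\}$ and the following hold.*

1. *For $0<t<1$, each member of $G_t$ is the unique maximizer over $G_t$ at some $u\in V(G_{t^-}+G_{t^+})$.*
2. *For all $n\ge1$, we have $\sum_{t\in T_n}|G_t|\ge N_d(n)$.*

*Proof.* The choice $G_t=\{0\}$ always satisfies the first property. Using it for all $t$ settles $d=2$.

For an affine function $\xi$ on $\Delta'$ and a finite set $\Theta$ of thresholds, let $G(\xi,\Theta)$ consist of the $|\Theta|+1$ affine pieces of
$$
\sum_{\theta\in\Theta}\max\{\xi-\theta,0\}.
$$
The thresholds divide the range of $\xi$ into intervals. Away from the thresholds, each piece is the unique maximizer on its own interval.

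*Case $d=3$.* Identify $\Delta'$ with $[0,1]$ through $\xi(u)=u(1)$. We take $G_t=G(\xi,\Theta_t)$, starting from $\Theta_0=\Theta_1=\emptyset$. Then
$$
V(G_{t^-}+G_{t^+})=\{0,1\}\cup\Theta_{t^-}\cup\Theta_{t^+}.
$$
Let $\Theta_t$ consist of the midpoints between consecutive points of this set. This gives the first property.

Of two neighbors in $T_i$ with $i\ge2$, one is a parent of the other, so their threshold sets are disjoint. Hence $|G_t|=|G_{t^-}|+|G_{t^+}|$. The totals $L_i=\sum_{t\in T_i}|G_t|$ satisfy $L_1=2$ and $L_{i+1}=3L_i-2$, so $L_n=3^{n-1}+1$.

*Case $d\ge4$.* Put $t_0=0$, $t_1=1$, and $t_{j+1}=(t_{j-1}+t_j)/2$. Then $t_{j+1}\in T_{j+1}\setminus T_j$ has parents $t_{j-1}$ and $t_j$. We take $G_{t_j}=G(\xi_j,\Theta_j)$ for $j\ge2$, and $G_t=\{0\}$ for all other $t$.

Let $D$ be the triangle spanned by the first three corners of $\Delta'$. Call a pair of affine functions *admissible* if it maps the plane of $D$ bijectively onto $\mathbb R^2$ and the preimage of $[-\frac14,\frac14]^2$ lies in the relative interior of $D$. This condition is open and symmetric. We maintain that $(\xi_{j-1},\xi_j)$ is admissible and that $\Theta_j\subset(-\frac14,\frac14)$.

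Start with
$$
\xi_2=u(1)-u(2),\qquad\xi_3=u(2)-u(3),\qquad\Theta_2=\Theta_3=\{-\tfrac18,\tfrac18\}.
$$
This pair is admissible, since $u(1),u(2),u(3)\ge1/12$ on the preimage of the square. Each function takes the values $-1,0,1$ at the corners of $D$, so the first property holds for $t_2$ and $t_3$.

Now let $j\ge3$, and write $b_j=|\Theta_j|$. There are $b_{j-1}b_j$ points $u\in D$ with $\xi_{j-1}(u)\in\Theta_{j-1}$ and $\xi_j(u)\in\Theta_j$. A nondegenerate segment of $\Delta'$ with such a point in its relative interior lies in $D$, and it crosses a threshold of one of the two functions. By Lemma 2, all these points belong to $V(G_{t_{j-1}}+G_{t_j})$.

Choose $\xi_{j+1}$ to be a small generic perturbation of $\xi_{j-1}$. Then $(\xi_j,\xi_{j+1})$ is admissible, and $\xi_{j+1}$ takes distinct values in $(-\frac14,\frac14)$ at these points. Let $\Theta_{j+1}$ consist of the midpoints between consecutive values. This gives the first property, with
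$$
b_{j+1}=b_{j-1}b_j-1 .
$$
We have $b_4=3$, $b_5=5$, and $b_{j+1}-1\ge(b_{j-1}-1)(b_j-1)$. Hence $\log_2(b_n-1)\ge\varphi^{n-4}$ for $n\ge4$. For $n<4$, the second property follows from $|T_n|\ge2$. $\square$

Fix $n$. Write a preference as $a=(s,(1-s)u)$, with $s\in[0,1]$ and $u\in\Delta'$. An affine function of $s$ is an affine function on $\Delta$, and hence a vector in $\mathbb R^d$.

For $t\in T_{n+1}$ and a small $\eta>0$, define
$$
\chi_t(s)=t\Big(s-\frac12\Big)-\frac{t^2}4,\qquad B_t=\{\chi_t+\eta\,(0,g):g\in G_t\}.
$$
The line $\chi_t$ is tangent to the parabola $(s-\frac12)^2$ at $s=(1+t)/2$. Note that $\chi_0=0$ and $\chi_1=s-\frac34$. For $0<t<1$, let $I_t$ be the closed interval of radius $2^{-n-3}$ about $(1+t)/2$. These intervals are disjoint and lie in $(\frac12,1)$.

The slow part is a *ladder*, by which we mean functions
$$
\psi_j(s)=\rho_j(m_j-s)\qquad(0\le j\le n)
$$
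with $\rho_0=1$, $0<\rho_j\le1$, and $\frac14=m_0<m_1<\dots<m_n<\frac12$. Given a ladder, set
$$
Y_0=\{\psi_0,\chi_1\},\qquad Y_i=\{\psi_0,\dots,\psi_{i-1}\}\cup\bigcup_{t\in T_i}B_t\quad(1\le i\le n+1).
$$
Different sets $B_t$ take different values at $s=1$, so $|Y_n|\ge N_d(n)$.

**Lemma 10.** *For any ladder and all sufficiently small $\eta>0$, the following hold.*

1. *All vectors of $Y_{n+1}$ lie in $(-1,1)^d$. The members of $B_t$ with $t>0$ are negative for $s\le\frac12$. For $s\in I_t$, all maximizers over $Y_{n+1}$ lie in $B_t$.*
2. *The set $V(Y_0)$ consists of the corners and $d-1$ points with $s=\frac12$.*
3. *For $1\le i\le n$, every point of $V(Y_i)$ has $s\le m_{i-1}$, or $s=1$, or $s\in I_t$ for some $t\in T_{i+1}\setminus T_i$. Some point of $V(Y_i)$ has $s=m_{i-1}$.*
4. *For $1\le i\le n$ and $t\in T_{i+1}\setminus T_i$, each member of $B_t$ is the unique maximizer over $Y_{n+1}$ at some point of $V(Y_i)$ with $s\in I_t$.*

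*Proof.* Part 1 consists of finitely many strict inequalities on compact sets, all of which hold at $\eta=0$. Part 2 holds because $\psi_0$ and $\chi_1$ cross at $s=\frac12$.

For part 3, fix $u$ and vary $s\in[m_{i-1},1]$. In this range, $\psi_0,\dots,\psi_{i-1}$ are at most $\chi_0$. Thus, $h_{Y_i}$ is the upper envelope of the lines
$$
\chi_t(s)+\eta(1-s)h_{G_t}(u)\qquad(t\in T_i).
$$
At $\eta=0$, the envelope has one breakpoint for each $t\in T_{i+1}\setminus T_i$. This breakpoint is the center of $I_t$, and only the lines of $t^-$ and $t^+$ are maximal there. For small $\eta$, uniformly in $u$, the envelope has the same structure, with that breakpoint still in $I_t$. By Lemma 2, a point with $m_{i-1}<s<1$ can belong to $V(Y_i)$ only if it is one of these breakpoints.

Next, consider an edge of $\Delta$ incident to $e_1$. On this edge, $h_{Y_i}$ is positive for $s<m_{i-1}$ and zero for $m_{i-1}\le s\le\frac12$. Hence its point with $s=m_{i-1}$ belongs to $V(Y_i)$.

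For part 4, take $g\in G_t$, and let $u\in V(G_{t^-}+G_{t^+})$ be the point supplied by Lemma 9. Let $a$ be the breakpoint with this $u$ and with $s\in I_t$. By part 1, $\chi_t+\eta(0,g)$ is the unique maximizer over $Y_{n+1}$ at $a$.

It remains to show that $a\in V(Y_i)$. Suppose that $h_{Y_i}$ is affine on a short segment with $a$ in its relative interior. Both $B_{t^-}$ and $B_{t^+}$ contain a maximizer over $Y_i$ at $a$, and these remain maximizers along the segment. The central projection $(s,(1-s)u')\mapsto u'$ therefore maps the segment to a set on which $h_{G_{t^-}}$ and $h_{G_{t^+}}$ are both affine.

This image is either $\{u\}$ or a segment with $u$ in its relative interior. The first is impossible because $a$ is a breakpoint. The second is impossible because $u\in V(G_{t^-}+G_{t^+})$. $\square$

### Analysis for the approximate case

We first show that the greedy algorithm can be made to return prescribed values on any finite set of preferences.

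**Lemma 11.** *Let $A\subset\Delta$ be finite. For each $a\in A$, let $v_a\in\mathbb R^d$ satisfy*
$$
a\cdot v_a>1-\frac1e\qquad\text{and}\qquad\Big\|v_a-\Big(1-\frac1e\Big)\mathbf 1\Big\|_\infty\le\frac1{4e}.
$$
*Then there exist an integer $r$ and weighted coverage functions $f_1,\dots,f_d$ with values in $[0,1]$ such that the following hold. Some set of $r$ elements has value $\mathbf 1$. For each $a\in A$, the greedy algorithm for $f_a$ under $|X|\le r$ returns a set of value $v_a$, under any tie-breaking.*

*Proof.* For $r\ge2$, put
$$
c_l=\frac1r\Big(1-\frac1r\Big)^{l-1},\qquad\alpha_r=\sum_{l=1}^rc_l=1-\Big(1-\frac1r\Big)^r .
$$
For $\theta>0$, put $\hat a=a/\|a\|_2$ and
$$
z_a=\frac{v_a-\alpha_r\mathbf 1-\theta\hat a}{1-\alpha_r}.
$$
Since $\alpha_r\to1-1/e$, we can choose $r$ large and then $\theta$ small so that $\|z_a\|_\infty<\frac12$ and $a\cdot z_a>r^2\theta$ for all $a\in A$. Define
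$$
w_{a,1}=\frac1r\mathbf 1+\theta\hat a,\qquad w_{a,l}=c_l\mathbf 1+\Big(\frac1r-c_l\Big)z_a\quad(2\le l\le r).
$$
These vectors sum to $v_a$, whose entries are less than $1$. For $l\ge2$, we have $\frac1{er}<c_l\le\frac1r-\frac1{r^2}$. Consequently, the entries of $w_{a,l}$ lie in $(0,\frac1r)$, and
$$
a\cdot w_{a,l}>c_l+\theta\qquad(2\le l\le r).\tag{2}
$$

The ground set is $\{o_1,\dots,o_r\}\cup(A\times[r])$. To define $f_j$, take independent random variables $Z$ and $Z_a$ for $a\in A$. Here $Z$ is uniform on $[r]$, while $Z_a$ equals $l\in[r]$ with probability $w_{a,l}(j)$ and equals $0$ otherwise. The element $o_l$ covers the event $Z=l$, and the element $(a,l)$ covers the event $Z_a=l$. Let $f_j(X)$ be the probability of the union of the events covered by $X$. Then $\{o_1,\dots,o_r\}$ has value $\mathbf 1$.

We claim that the greedy algorithm for $f_a$ returns the block $\{a\}\times[r]$, whose value is $v_a$. In the first step, the element $(b,1)$ has gain $\frac1r+\theta\,a\cdot\hat b$, and all other elements have gain at most $\frac1r$. By the Cauchy–Schwarz inequality, the unique best element is $(a,1)$.

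Suppose that the first $p$ choices lie in the block, where $1\le p<r$, and let $X$ be the chosen set. The events of the block are disjoint, so the gains of its unchosen elements have not changed. Thus, $X$ consists of $p$ elements of largest gain within the block, and $f_a(X)\ge c_1+\dots+c_p=1-(1-\frac1r)^p$.

The event of any element outside the block is independent of those covered by $X$. Its gain is therefore at most
$$
\Big(\frac1r+\theta\Big)\big(1-f_a(X)\big)\le c_{p+1}+\theta .
$$
On the other hand, some $(a,l)$ with $2\le l\le p+1$ is still unchosen, and its gain is strictly larger by (2). So the next choice also lies in the block. $\square$

*Proof of Theorem 6.* Use the ladder with $\rho_j=1$ and $m_j=\frac14+\frac j{16n}$. Define also
$$
\tau(s)=\frac{3/8-s}{4n}.
$$
After an affine change of values, $\tau$ will become the level $\alpha$ that the oracle must reach.

Let $A_{-1}$ be the set of corners, let $A_i=V(Y_i)$ for $0\le i<n$, and let $A$ be the union of these sets. For $a\in A$, let $i(a)$ be the least $i$ with $a\in A_i$. Choose $y_a$ to be a maximizer over $Y_{i(a)+1}$ at $a$. We verify three properties.

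*(i) For $0\le i\le n$, we have $\{y_a:i(a)<i\}=Y_i$.*

The inclusion from left to right is immediate. For the converse, the corners produce $\psi_0$ and $\chi_1$, and the points of $A_0$ with $s=\frac12$ produce $\chi_0$.

Now let $1\le i<n$. By Lemma 10, $A_i$ contains a point with $s=m_{i-1}$, where $\psi_i$ is the only positive member of $Y_{i+1}$. For each $t\in T_{i+1}\setminus T_i$ and each $y\in B_t$, it also contains a point with $s\in I_t$ at which $y$ is the unique maximizer. By parts 2 and 3 of the lemma, none of these points lies in an earlier $A_j$. So they produce all of $Y_{i+1}\setminus Y_i$.

*(ii) For every $a\in A$, we have $a\cdot y_a>\tau(s)$.*

At a corner, $a\cdot y_a=\frac14>\tau(s)$. At any other point of $A$ with $s\ge\frac12$, we have $a\cdot y_a\ge\chi_0(s)=0>\tau(s)$. In the remaining case, $i=i(a)\ge1$ and $s\le m_{i-1}$. Since $\psi_i-\tau$ is decreasing,
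$$
a\cdot y_a-\tau(s)\ge\psi_i(m_{i-1})-\tau(m_{i-1})\ge\frac1{16n}-\frac1{32n}>0 .
$$

*(iii) At $s=m_{n-1}$, we have $h_{Y_n}(a)\le\tau(s)-\frac1{64n}$.*

Indeed, $h_{Y_n}(a)=0$ there, and $m_{n-1}<\frac5{16}$.

We now put $\kappa=\min\{\alpha,1-\alpha\}/8$ and
$$
v_a=\alpha\mathbf 1+\kappa(y_a-\tau).
$$
As $\|y_a-\tau\|_\infty<2$, these vectors lie in $(0,1)^d$. By (ii), they satisfy $a\cdot v_a>\alpha$.

There is an instance whose optimum is $1$ for every preference, together with an $\alpha$-oracle that returns value $v_a$ at each $a\in A$. For general $\alpha$, use modular functions under $|X|\le1$, with one element of value $\mathbf 1$ and one of each value $v_a$. The oracle returns the optimum at preferences outside $A$. For $\alpha=1-1/e$, Lemma 11 provides coverage functions on which the greedy algorithm is such an oracle.

By Lemma 2, property (i), and induction on $i\le n$,
$$
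\boldsymbol f(\mathcal S_i)=\alpha\mathbf 1+\kappa(Y_i-\tau),
$$
and for $i<n$ the next round queries exactly $A_i$. Hence $|\mathcal S_n|\ge N_d(n)$. By (iii), there is a preference for which the best member of $\mathcal S_n$ achieves at most $\alpha-\kappa/(64n)$. The optimum is $1$, so the bound on the regret ratio follows. $\square$

Deleting duplicate or dominated solutions does not avoid this lower bound. Such deletions leave the polytope, and hence the queries, unchanged. Moreover, every member of every $B_t$ is the unique maximizer for some preference, so at least $N_d(n)$ solutions remain.

### Analysis for the exact case

An exact oracle cannot withhold a better solution. The ladder must therefore keep its later members suboptimal at all earlier queries.

*Proof of Theorem 7.* Let $\delta_0=\frac14$, and let $\delta_j=\frac1{16}\min\{j,n+1-j\}^{-2}$ for $j\in[n]$. Use the ladder given by
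$$
m_j=\delta_0+\dots+\delta_j,\qquad\rho_{j+1}=2^{-1/n}\rho_j\,\frac{\delta_j}{\delta_j+\delta_{j+1}}.
$$
It is valid because $m_n<\frac14+\frac{\pi^2}{48}<\frac12$.

Put $m_{-1}=0$. We have $\psi_{j+1}(m_{j-1})=2^{-1/n}\psi_j(m_{j-1})$ and $\rho_{j+1}<\rho_j$, so $\psi_{j+1}<\psi_j$ on $[0,m_{j-1}]$. Consequently,
$$
\psi_i>\psi_{i+1}>\dots>\psi_n>0\quad\text{on }[0,m_{i-1}]\qquad(0\le i\le n).\tag{3}
$$

Take one element of value $\mathbf 1+y$ for each $y\in Y_{n+1}$. The unique maximizers over $Y_{n+1}$ at $s=0$, $s=1$, and $s=\frac12$ are $\psi_0$, $\chi_1$, and $\chi_0$, respectively. Thus, $\boldsymbol f(\mathcal S_i)=\mathbf 1+Y_i$ for $i=0,1$.

For $1\le i\le n$, Lemma 10 and (3) show that all maximizers at points of $V(Y_i)$ belong to $Y_{i+1}$. They also show that each member of $Y_{i+1}\setminus Y_i$ is the unique maximizer at one such point. By induction, $\boldsymbol f(\mathcal S_n)=\mathbf 1+Y_n$, and so $|\mathcal S_n|\ge N_d(n)$.

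At $s=m_{n-1}$, the family $\mathcal S_n$ achieves $1$, whereas the optimum is $1+\rho_n\delta_n\le2$. Hence $\mathrm{rr}(\mathcal S_n)\ge\rho_n\delta_n/2$. Finally,
$$
\rho_n\delta_n=\frac{\sqrt{\delta_0\delta_n}}2\prod_{j=0}^{n-1}\frac{\sqrt{\delta_j\delta_{j+1}}}{\delta_j+\delta_{j+1}},\qquad\delta_0\delta_n=\frac1{64}.
$$
The factor for $j=0$ is $\frac25$. Every other factor is either $\frac12$ or $\frac12\big(1-\frac1{2l^2+2l+1}\big)$ for an integer $l\ge1$, and each $l$ occurs at most twice. Since $\sum_ll^{-2}$ converges, the product is $\Omega(2^{-n})$. $\square$

## Conclusions

We determined the worst-case regret ratio of the polytope method, up to constant factors in its excess over $1-\alpha$, for every fixed number of objectives and every fixed $\alpha<1$. Reaching regret ratio $1-\alpha+\epsilon$ takes $\Theta(1/\epsilon)$ rounds. It takes $2^{\Theta(1/\epsilon)}$ solutions with two or three objectives, and $2^{2^{\Theta(1/\epsilon)}}$ solutions with four or more. For $\alpha=1-1/e$, the greedy algorithm already exhibits these rates.

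We have not determined the optimal dependence on $d$ in Theorem 3. Nor do our examples decide whether the same slow convergence occurs with the randomized double greedy algorithm used in the experiments of Soma and Yoshida.
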